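# Linear-Quadratic MPC with Working Memory Almost Linear in the Size of One Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper is about the working memory needed for constrained linear-quadratic model predictive control (MPC). Let $n$ bound the number of variables and inequalities of one stage, let $N$ be the horizon, and let the word length $L$ cover the data, the magnitude of a solution, and $\log(nN)$. For every $\delta\in(0,1]$, we solve the underlying quadratic program up to an error of $2^{-L}$ in cost and constraints, using $O((nL)^{1+\delta}\log^2N)$ bits of working memory and $(nL)^{O(1)}N^{O(1/\delta)}$ bit operations. Thus, polynomial run-time is possible with little more memory than one stage vector occupies. The data are read-only, and the method uses a short random seed that works with high probability. No constraint qualification is needed. For strictly convex costs, bounded polytopic constraints with the origin in their interior, a Lyapunov terminal cost, and a contractive terminal set, we obtain a controller with the same resource bounds, provided that $L$ also covers $\log(1/\varepsilon)$ and the logarithms of the data's condition measures. On the feasible set scaled by $1-\varepsilon$, this controller satisfies all constraints exactly, is exponentially stabilizing, and incurs at most $1+\varepsilon$ times the optimal MPC cost. The run-time polynomial has high degree, so the contribution is a complexity result rather than a practical solver.

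## 1 Introduction

On embedded devices, MPC is limited by storage as well as by speed. For example, a recent microcontroller study found that fast memory is the resource that restricts the prediction horizon [20]. A sparse plant with $n$ states can be simulated with $O(n)$ numbers, however long the simulation is. Here, the main question is how much more memory it takes to control this plant near-optimally under constraints.

Explicit MPC [2] needs very little working memory, but its lookup table can be exponentially large. Jiang, Oravec, Houska, and Kvasnica [10] replace this table by small stage-wise solution maps, which alternate with a Riccati-type solve. Their controller has a fixed run-time and closed-loop guarantees, and it stores $O(Nn^2)$ numbers in addition to the small maps. Constraint margins for this scheme are developed in [19]. Matrix-free first-order methods avoid the Riccati factors, but they keep a plan of $Nn$ numbers, and their iteration bounds depend polynomially on conditioning or on the inverse accuracy. Checkpointing [8] avoids storing the states during a gradient evaluation, but the control sequence is still stored.

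Memory has also become a topic in convex optimization. Linear programs of small treewidth can be solved in nearly linear time [7], and there are space-efficient interior point methods [12] and linear system solvers [13]. Their memory is at least proportional to the total number of variables. The closest method to ours is the recursive cutting-plane scheme of Blanchard, Zhang, and Jaillet [4], which saves memory by recomputing partial minima instead of storing them.

However, a cutting-plane method for $n$ variables keeps of the order of $n^2$ numbers. For a large plant with $n\ge N$, this is no better than storing the whole plan. There is also a general obstacle: for black-box convex problems, memory close to the dimension provably costs additional queries [15], and for feasibility problems it forces a query count that grows like a power of the inverse accuracy [3].

Therefore, this paper asks whether both the factor $N$ and the second factor $n$ can be removed from the storage bound $O(Nn^2)$, while the run-time stays polynomial in the problem size and in the number of digits. The contribution is a positive answer, up to logarithms and an arbitrarily small power of $n$, for the problem class of Section 2. The solver is Algorithm 1 in Section 3.2, and its complexity is stated in Theorem 1. Under the standard terminal conditions of Assumption 1, Theorem 2 and Corollary 1 turn this solver into a feasible, stabilizing, and near-optimal controller.

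The solver splits the horizon recursively. Each time block reports values of its cost and, on request, single entries of an ellipsoid that describes the local shape of this cost. The shapes are functional versions of Macbeath regions [14]. They are explicit for a single stage, which is why the black-box lower bounds do not apply. The difficulty is that the ellipsoids lose a polynomial factor in quality at every level of the recursion. The main technical result, Lemma 1, repairs this loss: it reduces the quality factor to about its square root without storing a matrix. Improving ellipsoids by sampling is familiar from volume computation [11], where the matrices are stored. Our short seed combines pairwise independence with an expander walk, as in [1]. The closed-loop analysis uses constraint tightening in the spirit of [18, 19].

Section 4 discusses the trade-off between memory and run-time, Section 5 treats a chain of vehicles, and Section 6 concludes the paper.

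## 2 Linear-Quadratic MPC

We consider, for $N\ge2$, the problem
$$
\begin{aligned}
J(x_0)=\min_{x,u}\;&\sum_{k=0}^{N-1}\ell(x_k,u_k)+x_N^\top Px_N\\
\text{s.t. }\;&x_{k+1}=Ax_k+Bu_k,\quad (x_k,u_k)\in\mathbb Y\quad(0\le k<N),\qquad x_N\in\mathbb X_N,
\end{aligned}\tag{1}
$$
with $\ell(x,u)=x^\top Qx+u^\top Ru$, $\mathbb Y=\{y\mid Hy\le\mathbf 1\}$, and $\mathbb X_N=\{x\mid H_Nx\le\mathbf 1\}$. Its feasible set is $\mathcal X=\{x_0\mid J(x_0)<\infty\}$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbb B$ is the Euclidean unit ball, and constants hidden in $O(\cdot)$ are absolute.

**Assumption 1.**

a) The set $\mathbb Y$ is contained in $[-1,1]^{n_{\rm x}+n_{\rm u}}$.

b) The matrices $Q$, $R$, and $P$ are symmetric and positive definite.

c) There are a gain $K$ and a number $\beta\in[0,1)$ such that, with $A_K=A+BK$,
$$
A_K^\top PA_K+Q+K^\top RK\preceq P,\qquad A_K\mathbb X_N\subseteq\beta\,\mathbb X_N,\qquad (x,Kx)\in\mathbb Y\ \text{ for all }x\in\mathbb X_N .
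$$

Part a) is a scaling convention for bounded constraints. Part c) asks for the usual terminal ingredients with a contractive terminal set [5, 17]. The state constraint set need not be control invariant. Assumption 1 is used only for the closed-loop results.

### 2.1 Staircase quadratic programs

Problem (1) is a special case of the quadratic program (QP)
$$
\min_{z_0,\dots,z_N\in\mathbb R^n}\ \sum_{k=1}^N\big(p_k^\top\Sigma_kp_k+a_k^\top p_k\big)\quad\text{s.t.}\quad G_kp_k\le g_k,\qquad p_k=(z_{k-1},z_k).\tag{2}
$$
Here, each $\Sigma_k$ is symmetric positive semidefinite and each $G_k$ has at most $n$ rows. An equation counts as two inequalities. Notice that (2) includes time-varying problems and linear programs.

**Assumption 2.** The number $\Omega=2^L$, with $L$ an integer, satisfies $\Omega\ge\max\{16,n,N\}$. All data entries of (2) are integer multiples of $1/\Omega$ in $[-\Omega,\Omega]$, and (2) has a minimizer with entries in $[-\Omega,\Omega]$.

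An *approximate solution* of (2) exceeds the optimal value by at most $1/\Omega$ and violates each inequality by at most $1/\Omega$. Higher accuracy is requested by increasing $L$.

### 2.2 Working memory

The problem data are read-only and the output is write-only. Every other bit counts as working memory, including the seed, the recursion stack, and all scratch space. Run-time is counted in bit operations. One stage vector occupies $\Theta(nL)$ bits.

## 3 Suboptimal MPC with small memory

### 3.1 Preliminaries

Fix an integer $b$ with $2\le b\le N+2$ and set $h=\lceil\log_b(N+2)\rceil$. We extend (2) by stages with zero data to the index range $k=0,\dots,b^h-1$, and we fix the two new end vectors at $z_{-1}=z_{b^h-1}=0$. The constraints are moved into the smooth stage costs
$$
f_k(p)=p^\top(\Sigma_k+\Omega^{-6}I)p+a_k^\top p+\Omega^9+\Omega^{16}\sum_i\pi\big([G_kp-g_k]_i\big),\tag{3}
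$$
where $\pi(t)=0$ for $t\le0$, $\pi(t)=t^2/2$ on $[0,1]$, and $\pi(t)=t-\frac12$ for $t\ge1$.

The stages are the leaves of a complete $b$-ary tree of height $h$. Each node is a *block* of consecutive stages. Its cost $W(p)$ is the minimum of the sum of its stage costs for given end vectors $p\in\mathbb R^{2n}$. If its children have the costs $W_1,\dots,W_b$, then, in local numbering,
$$
W(p)=\min_z\Phi(p,z),\qquad\Phi(p,z)=\sum_{j=1}^bW_j(z_{j-1},z_j),\qquad p=(z_0,z_b),\quad z=(z_1,\dots,z_{b-1}).
$$
Appendix B.1 shows that there is a power of two $\Lambda=\Omega^{O(1)}$ such that every block cost satisfies
$$
\begin{gathered}
W\ge0,\qquad W(0)\le\Lambda,\qquad W(-p/2)\le W(p)+\Lambda,\\
W\text{ is }\Lambda^{-1}\text{-strongly convex},\qquad\nabla W\text{ is }\Lambda\text{-Lipschitz}.
\end{gathered}\tag{4}
$$

The *shape* of a convex function $\varphi$ at the point $x$ and scale $\eta>0$ is
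$$
\mathcal M_\varphi(x,\eta)=\{d\mid\varphi(x+d)+\varphi(x-d)-2\varphi(x)\le\eta\}.
$$
The second difference in this definition is convex and even in $d$, and it vanishes at $d=0$. Hence the shape is a symmetric convex set, and
$$
\mathcal M_\varphi(x,\lambda\eta)\subseteq\lambda\,\mathcal M_\varphi(x,\eta)\qquad(\lambda\ge1).\tag{5}
$$

**Definition 1.** A pair $(x,E)$ with a square matrix $E$ is a *$\kappa$-fit* of a convex body $\mathcal K$ if
$$x+E\mathbb B\subseteq\mathcal K\subseteq x+\kappa E\mathbb B.$$
A matrix is *implicit* if it is given by a deterministic routine that computes any requested entry.

Points and matrix entries passed between blocks lie on the grid $2^{-\bar L}\mathbb Z$, where $\bar L=O(hL)$ is fixed in Appendix B.3. Scales $\eta$ are powers of two. The following lemma is proven in Appendix A.

**Lemma 1.** *Let $\varphi:\mathbb R^m\to\mathbb R$ be $\Lambda^{-1}$-strongly convex with a $2\Lambda$-Lipschitz gradient. Let $(x,E)$, with $E$ implicit, be a $\rho^2$-fit of $\mathcal K=\{\varphi\le t\}$, where $m,\rho\le\Omega^{O(1)}$ are positive integers and*
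$$
\varphi(x)+\eta/10\le t\le\min\varphi+\eta .
$$
*Assume that all inputs have $O(\bar L)$ bits per entry and that $2^{\bar L}\sqrt\eta$ exceeds a sufficiently large power of $\Omega$. There is a deterministic procedure* REFINE*, which receives a trial from a finite set depending only on $m$ and $\rho$, with the following properties.*

1. *It either rejects the trial or returns a $200m^3\rho$-fit $(x^+,E^+)$ of $\mathcal K$, with entries on the grid and $E^+$ implicit.*
2. *It rejects at most $1\%$ of the trials.*
3. *The decision, the point $x^+$, and each entry of $E^+$ are computed with $O(m\bar L)$ bits and $(m\rho\bar L)^{O(1)}$ operations and requests. A request asks for an entry of $E$, or for a value of $\varphi$ to accuracy $\eta\,\Omega^{-O(1)}$ within distance $\Omega^{O(1)}\sqrt\eta$ of $x$.*

### 3.2 Algorithm

We use the constants
$$
\omega=200(b+1)^3n^3,\quad\kappa=2^{12}\omega^4b^2,\quad\kappa_0=4b^2\kappa,\quad\gamma=2^{14}\omega^2\kappa_0,\quad\kappa_1=64\gamma\kappa_0,\quad\kappa_2=\omega\sqrt{\kappa_1}.
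$$
They are polynomial in $bn$ and do not depend on the length of a block. The numbers $\kappa_1$ and $\kappa_2$ are perfect squares, and
$$
16\,\omega\sqrt{\kappa_1}=\gamma,\qquad\omega\sqrt{\kappa_2}=\kappa.\tag{6}
$$
For a given block and a given $p$, write $F=\Phi(p,\cdot)$ and $\mathcal S(\eta)=\{z\mid F(z)\le W(p)+\eta\}$.

**Definition 2.** A point $z$ is an *$\eta$-center* if
$$z\in\mathcal S(\eta)\qquad\text{and}\qquad\mathcal S(\eta)-\mathcal S(\eta)\subseteq\gamma\,\mathcal M_F(z,\eta).$$

At a center, the local shape of $F$ describes the whole sublevel set up to a polynomial factor. Since the children can supply this shape, the single vector $z$ replaces the matrix that a cutting-plane method would store.

---

**Algorithm 1: Recursive solver**

**Initialization.** Draw the seed. For each level of the tree, it encodes three lists of trials, one for each occurrence of REFINE below (Appendix B.4). A call of REFINE uses the first accepted trial of its list. If there is none, the algorithm reports failure.

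**Routines for a block.** For a single stage, VALUE and SHAPE are evaluated directly from (3), see Appendix B.2. For all other blocks, $F$ is evaluated by calling VALUE on the children.

**CENTER$(p,\eta)$** returns an $\eta$-center.

1. Set $z=0$. Let $\eta'$ be the smallest power of two with $\eta'\ge\max\{\eta,\,7b\Lambda(1+\|p\|^2)\}$.
2. While $\eta'>\eta$:
   - a) Use SHAPE on the children to define an implicit $\kappa_0$-fit $(0,E)$ of $\mathcal M_F(z,\eta')$.
   - b) Apply a gradient method to $y\mapsto F(z+Ey)$ to find $z'\in\mathcal S(\eta'/64)$. Evaluate $F(z')$ to accuracy $\eta'/64$ and add $\eta'/4$ to obtain $t$.
   - c) Apply REFINE to the $\kappa_1$-fit $\big((31z'+z)/32,\ E/32\big)$ of $\{F\le t\}$. Replace $z$ by the returned point, discard the matrix, and halve $\eta'$.
3. Return $z$.

**VALUE$(p,\eta)$** returns $W(p)$ to accuracy $\eta$. It evaluates $F$ at CENTER$(p,\eta/2)$ to accuracy $\eta/2$.

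**SHAPE$(p,\eta)$** returns a requested entry of a $\kappa$-fit $(0,E)$ of $\mathcal M_W(p,\eta)$.

1. Compute $z=$ CENTER$(p,\eta)$.
2. Use SHAPE on the children at $(p,z)$ to define an implicit $\kappa_1$-fit of $\mathcal M_W(p,\eta)$.
3. Apply REFINE twice, resetting the center to $0$ each time.

**Output.** Call CENTER$(0,\Omega^{-5})$ on the root. This fixes the end vectors of its children. Treat the children in the same way, from left to right and with the same $\eta$. Write $z_0,\dots,z_N$ as the leaves are reached.

---

Notice that Step 2a) obtains a new matrix from the children in every iteration. Updating the previous matrix instead would nest one implicit representation inside another for every digit, and the cost of reading an entry would grow exponentially.

### 3.3 Convergence properties of Algorithm 1

The main result of this paper is proven in Appendix B.

**Theorem 1.** *Let Assumption 2 hold, let $2\le b\le N+2$, and let $h=\lceil\log_b(N+2)\rceil$. Algorithm 1 uses*
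$$
O(b\,h^2\,nL)\ \text{ bits of working memory}\qquad\text{and}\qquad(bnL)^{O(h)}\ \text{ bit operations}.
$$
*It either writes an approximate solution of (2) or reports failure. Failure has probability at most $2^{-nL}$ over the seed, whose distribution depends only on $n$, $N$, $L$, and $b$.*

*In particular, for $\delta\in(0,1]$, the choice $b=\min\{N+2,\lceil(nL)^\delta\rceil\}$ gives*
$$
O\big((nL)^{1+\delta}\log^2N\big)\ \text{ bits}\qquad\text{and}\qquad(nL)^{O(1)}N^{O(1/\delta)}\ \text{ operations}.\tag{7}
$$

No constraint qualification, bound on multipliers, or stability property of the dynamics is assumed.

### 3.4 Recursive feasibility and exponential stability

We return to (1) and fix $\varepsilon\in(0,1)$. From here on, $n$ bounds $n_{\rm x}+n_{\rm u}$ and the numbers of rows of $H$ and $H_N$.

**Assumption 3.** The power of two $\Omega=2^L$ is an upper bound on $16$, $n$, $N$, $1/\varepsilon$, $1/(1-\beta)$, and the norms of $A$, $B$, $K$, $H$, $H_N$, $Q^{\pm1}$, $R^{\pm1}$, and $P^{\pm1}$. All data entries of (1) are integer multiples of $1/\Omega$.

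Thus, these quantities enter $L$ only through their logarithms. Set $\nu=\Omega^{-16}$ and $\tau=\Omega^{-23}$. Let $V(x_0)$ be the optimal value of (1) under the tightened constraints
$$
(x_k,u_k)\in(1-(k+1)\nu)\,\mathbb Y,\qquad x_N\in(1-(N+1)\nu)\,\mathbb X_N,\tag{8}
$$
and let $\mathcal D=\{x\mid V(x)<\infty\}$.

---

**Algorithm 2: MPC with small memory**

**Offline.** Draw one seed for Algorithm 1, with stage size $6n$ and word length $24L$.

**Online.**

1. Receive the state $x$. If $x=0$, apply $u=0$. Otherwise, let $s\le1$ be the largest power of two with $\|x/s\|_\infty\ge\Omega^{-4}$.
2. Truncate the entries of $x/s$ toward zero to multiples of $\tau$, and call the result $\tilde x$.
3. Run Algorithm 1 on the tightened problem, in which $x_0$ is now a variable subject to $\|x_0-\tilde x\|_\infty\le\tau$. Keep only the first input $\hat u_0$.
4. Apply $u=s\hat u_0$.

---

The scaling plays a role similar to the rescaling step in [10]: it makes the numerical error proportional to the state. The exponent of $s$ is merely passed from the measurement to the input.

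**Theorem 2.** *Let Assumptions 1 and 3 hold. At each sampling time, Algorithm 2 obeys the memory and run-time bounds of Theorem 1. With probability at least $1-2^{-nL}$ over the offline seed, the following holds simultaneously for all $x\in\mathcal D$. The applied input $u$ and the successor $x^+=Ax+Bu$ satisfy*
$$
(x,u)\in\mathbb Y,\qquad x^+\in\mathcal D,\qquad V(x^+)\le V(x)-(1-\Omega^{-5})\,\ell(x,u),\tag{9}
$$
*and the origin is exponentially stable on $\mathcal D$. Moreover, $(1-\varepsilon)\mathcal X\subseteq\mathcal D$, and*
$$
V(x)\le(1+\Omega^{-2})J(x)\qquad\text{for all }x\in(1-\varepsilon)\mathcal X.\tag{10}
$$

The proof is given in Appendix C. Once the seed has been drawn, Algorithm 2 is a deterministic static feedback law.

### 3.5 Performance of Algorithm 2

**Corollary 1.** *Under the assumptions of Theorem 2, and on the same event for the seed, every closed-loop trajectory that starts at $x_0\in(1-\varepsilon)\mathcal X$ satisfies*
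$$
\sum_{i=0}^\infty\ell(x_i^{\rm cl},u_i^{\rm cl})\le(1+\varepsilon)\,J(x_0).
$$

**Proof.** Summing (9) bounds the cost by $V(x_0)/(1-\Omega^{-5})$. The claim follows from (10), since $(1+\Omega^{-2})/(1-\Omega^{-5})\le1+1/\Omega\le1+\varepsilon$. ∎

## 4 Memory and run-time requirements

The recursion depth and the size of each stack frame are known offline, so Algorithm 2 needs static memory only. Its run-time bound does not depend on the measurement. Table 1 lists three choices of $b$.

**Table 1.** Memory in words of $L$ bits, excluding the problem data. In the first row, $N_{\rm R}$ counts the regions of the small explicit maps, $\overline m$ is the iteration number of [10], and time is measured in arithmetic operations.

| Method | Memory | Time per sample |
|---|---|---|
| Parallel explicit MPC [10] | $O(N_{\rm R}+Nn^2)$ | $O(\overline m\,N(\log N_{\rm R}+n^2))$ |
| Algorithm 2, $b\approx N^\delta$ | $O(\delta^{-2}N^\delta n)$ | $(NnL)^{O(1/\delta)}$ |
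| Algorithm 2, $b\approx(nL)^\delta$ | $O(n^{1+\delta}L^\delta\log^2N)$ | $(nL)^{O(1)}N^{O(1/\delta)}$ |
| Algorithm 2, $b=2$ | $O(n\log^2N)$ | $N^{O(\log(nL))}$ |

The method of [10] is designed for speed. Algorithm 2 pays for its small memory with extensive recomputation, and we have not tried to optimize the exponents.

## 5 Example

Consider the spring-vehicle-damper chain of [10] with $\bar I$ vehicles, box constraints, and a terminal cost that is separable over the vehicles. Its data consist of $O(\bar I)$ numbers, while its QP has $\Theta(N\bar I)$ variables.

Ordering the variables by time gives an instance of (2) with $n=O(\bar I)$. Alternatively, a stage can hold the complete trajectories of two adjacent vehicles, which gives $n=O(N)$ and $O(\bar I)$ stages. Thus, under Assumption 2 and for fixed $\delta$, Theorem 1 computes an approximate solution in polynomial time with
$$
O\big((L\min\{N,\bar I\})^{1+\delta}\log^2(N\bar I)\big)
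$$
bits of working memory, where the initial state counts as read-only data. For $N\approx\bar I$, this is close to the square root of the size of the plan. This example concerns the open-loop QP. Applying Theorem 2 additionally requires terminal ingredients as in Assumption 1, which we do not construct here.

## 6 Conclusions

This paper has shown that constrained linear-quadratic control problems can be solved to high accuracy in randomized polynomial time with a working memory that is almost linear in the size of one stage and polylogarithmic in the horizon. Under Assumptions 1 and 3, one offline seed yields, with high probability, a controller with exact constraint satisfaction, exponential stability, and near-optimal cost on almost the whole feasible set. It remains open whether the seed can be removed, and whether the memory bound for $b=2$ can be reached in polynomial time.

## A Proof of Lemma 1

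The proof has two parts. Subsection A.1 collects two known tools in the form needed here, and Subsection A.2 constructs REFINE.

### A.1 Linear algebra and minimization in linear memory

The first tool is Le Verrier's method [6] in modular arithmetic; see [13] for faster linear-space solvers.

**Lemma 2.** *Consider an invertible implicit $m\times m$ matrix with fixed-point entries of $\lambda\ge\log_2(2m)$ bits. Any entry of its inverse can be computed to $O(\lambda)$ binary places with $O(m\lambda)$ bits and $(m\lambda)^{O(1)}$ operations and entry requests. If the matrix is symmetric positive definite, the same holds for its Cholesky factor.*

**Proof.** Scale the matrix to an integer matrix $M$. Modulo a prime larger than $m$, the traces of $M,\dots,M^m$ are obtained by repeatedly multiplying each unit vector by $M$. Newton's identities then give $\det M$ modulo this prime. Only $O(m)$ residues are stored. The determinant has $O(m\lambda)$ bits, so incremental Chinese remaindering over primes of $O(\log(m\lambda))$ bits recovers it exactly. The same applies to every minor.

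Entries of the inverse are ratios of minors. For $i\ge j$, the Cholesky entry $(i,j)$ is the minor with rows $1,\dots,j-1,i$ and columns $1,\dots,j$, divided by the square root of the product of the leading principal minors of orders $j-1$ and $j$. ∎

Sums and products of implicit matrices are evaluated entry by entry.

*Truncation.* Every fit used at scale $\eta$ has quality $\Omega^{O(1)}$. By strong convexity and smoothness, the fitted body lies between two balls with radii $\Omega^{\pm O(1)}\sqrt\eta$. Hence all semi-axes of the fit are $\Omega^{\pm O(1)}\sqrt\eta$, and the matrices that we invert or factor have condition number $\Omega^{O(1)}$. Truncating intermediate matrices to $O(\bar L)$ bits, and the final center and matrix to the grid, therefore causes a relative error below $1/100$. Shrinking the ellipsoid by $3/4$ beforehand preserves the inner inclusion. Thus, finite precision costs at most a factor of $2$ in the quality of each constructed fit.

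The second tool is the normalized gradient method [16].

**Lemma 3.** *Let $\chi:\mathbb R^m\to\mathbb R$ be convex and differentiable, and let $0<r\le1\le\Gamma$. With $O(1)$ stored vectors and $O(\Gamma^2/r^2)$ evaluations of $\chi$ and $\nabla\chi$ to accuracy $(r/2\Gamma)^{O(1)}$, one finds a point $y$ such that*
$$
\chi(y)\le r+\max_{y^\star+r\mathbb B}\chi\qquad\text{for every }y^\star\in\Gamma\mathbb B .
$$

**Proof.** Start at $y_0=0$ and set $y_{k+1}=y_k-\frac r2v_k$, where $v_k\in\mathbb B$ is the computed normalized gradient, or zero if the computed gradient vanishes. Fix $y^\star$ and let $\chi^\star$ be the maximum above.

Suppose that $\|y_k-y^\star\|\le\Gamma$ and $\chi(y_k)>\chi^\star+r/2$. For $g=\nabla\chi(y_k)$, convexity gives
$$g^\top(y_k-y^\star)\ge r\|g\|+r/2 .$$
In particular, $\|g\|\ge r/(2\Gamma)$, so the stated accuracy ensures $\|v_k-g/\|g\|\|\le r/(4\Gamma)$. Then $v_k^\top(y_k-y^\star)\ge3r/4$, and the step reduces the squared distance to $y^\star$ by at least $r^2/2$.

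This cannot continue for more than $2\Gamma^2/r^2$ steps. Hence some iterate has value at most $\chi^\star+r/2$. Return the iterate with the smallest value, computed to accuracy $r/4$. ∎

In our applications, $\Gamma/r\le\Omega^{O(1)}$, and $\nabla\chi$ is $\Omega^{O(1)}$-Lipschitz on the ball that the iterates can reach. Finite differences therefore provide the gradients from values of accuracy $\Omega^{-O(1)}$.

### A.2 The square-root step

We work in the coordinates $y\mapsto x+Ey$ and set $\psi(y)=(\varphi(x+Ey)-t)/\eta$. Then
$$
\mathbb B\subseteq\mathcal K=\{\psi\le0\}\subseteq\rho^2\mathbb B,\qquad\psi\ge-1,\qquad\psi(0)\le-\tfrac1{10},
$$
and $\nabla\psi$ is $\Omega^{O(1)}$-Lipschitz. Let $\Pi$ be the Euclidean projection onto $\mathcal K$.

**Computing projections.** Let $\Gamma\ge\max\{\rho^2,\|y^\circ\|\}$ and $\Delta=\|y^\circ-\Pi(y^\circ)\|\le\Gamma$. Apply Lemma 3 to
$$\chi(y)=\|y-y^\circ\|^2+r^{-2}\psi_+(y)^2,\qquad\psi_+=\max\{\psi,0\}.$$
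The ball of radius $r$ about $(1-r)\Pi(y^\circ)$ lies in $\mathcal K$, so the output satisfies $\chi(y)\le\Delta^2+9r\Gamma^2$. This gives $\|y\|\le5\Gamma$ and $\psi_+(y)\le4r\Gamma$.

By convexity, $\hat y=y/(1+10\psi_+(y))$ belongs to $\mathcal K$, and $\|\hat y-y\|\le200r\Gamma^2$. Consequently,
$$\|\hat y-\Pi(y^\circ)\|^2\le\|\hat y-y^\circ\|^2-\Delta^2=O(r\Gamma^4).$$
Thus, $\Pi$ can be evaluated to any inverse polynomial accuracy with polynomially many requests and $O(1)$ stored vectors.

**Construction.** Let $q$ be the smallest prime with $q\ge6400^2\rho^6m^3$. A *trial* is a pair $(\alpha,\alpha')\in\mathbb Z_q^m\times\mathbb Z_q^m$. Identify $\mathbb Z_q^m$ with the midpoints of the $q^m$ congruent subcubes of $[-1,1]^m$. The trial defines $2q$ sample points, namely the midpoints indexed by $\alpha+j\alpha'$ for $j\in\mathbb Z_q$, together with their negatives.

For a sample $v$, an index $i$, and a sign $\sigma=\pm1$, let $v^{i\sigma}$ be $v$ with its $i$-th entry replaced by $\sigma$. Define
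$$
\xi_{i\sigma}(c)=\operatorname*{avg}_v\ \Pi(c+\rho v^{i\sigma})\in\mathcal K,\qquad\bar\xi(c)=\frac1{2m}\sum_{i,\sigma}\xi_{i\sigma}(c).
$$
These maps are $1$-Lipschitz. With $\theta=1/(4\rho^2)$, let $c$ be the unique fixed point of the contraction $(1-\theta)\bar\xi$. From now on, the maps are evaluated at this point unless stated otherwise. We have $c\in\mathcal K$ and $\|c-\bar\xi\|\le\frac14$. Let $T$ be the matrix with the columns
$$
Te_i=\frac{\xi_{i+}-\xi_{i-}}{2\rho}.
$$

REFINE approximates $c$ by fixed-point iteration and stores the result $\tilde c$. It defines an implicit approximation $\tilde T$ of $T$ by recomputing the required projections from $\tilde c$ and the trial. Errors in the iteration are amplified by at most $1/\theta$, so projections of accuracy $(2m\rho)^{-O(1)}$ suffice for
$$
\|\tilde c-c\|\le\tfrac14,\qquad\|\tilde T-T\|_F\le\tfrac1{4\rho}.
$$
The trial is accepted if $\|\tilde T-\tilde T^\top\|_F\le1/\rho$. In this case, we consider the ellipsoid
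$$
\mathcal E=\{w_1+\rho\tilde Tw_2\mid\|w_1\|^2+\|w_2\|^2\le1\},
$$
which is the image of $\mathbb B$ under the Cholesky factor of $I+\rho^2\tilde T\tilde T^\top$. We claim that
$$
\tfrac12\tilde c+\tfrac1{8m}\mathcal E\ \subseteq\ \mathcal K\ \subseteq\ \tfrac12\tilde c+12\rho m^2\,\mathcal E.\tag{11}
$$

**Inner inclusion.** If $\|w\|_\infty\le1$, then $\bar\xi+\frac\rho mTw$ is the convex combination of the points $\xi_{i\sigma}$ with the weights $(1+\sigma w_i)/(2m)$, so it belongs to $\mathcal K$. Now write
$$
\frac{\tilde c}2+\frac{w_1+\rho\tilde Tw_2}{8m}=\frac12\Big[\bar\xi+\frac\rho mT\frac{w_2}4\Big]+\frac12\Big[\tilde c-\bar\xi+\frac{w_1+\rho(\tilde T-T)w_2}{4m}\Big].
$$
The first bracket lies in $\mathcal K$. The second has norm at most $\frac12+\frac5{16}$, so it lies in $\mathcal K$ as well.

**Outer inclusion.** Fix $y\in\mathcal K$. For each of the points $v'=v^{i\sigma}$, consider the residual $\zeta(v')=c+\rho v'-\Pi(c+\rho v')$. The optimality condition of the projection gives
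$$
\zeta(v')^\top(y-c)\le\zeta(v')^\top\big(\Pi(c+\rho v')-c\big)\le\tfrac14\|\rho v'\|^2\le\tfrac14\rho^2m,
$$
where the second step uses that the two factors add up to $\rho v'$.

The points $v'$ average to zero, so the residuals average to $c-\bar\xi$. Since $\|y-c\|\le2\rho^2$, the average of $\zeta(v')^\top(y-c)$ is at least $-\rho^2/2$. Using $|a|=2\max\{a,0\}-a$, we find
$$
\operatorname*{avg}_{v'}\big|\zeta(v')^\top(y-c)\big|\le\rho^2m .
$$
The average residuals for $(i,+)$ and $(i,-)$ differ by $2\rho(I-T)e_i$. Summing over $i$ yields
$$
\|(I-T)^\top(y-c)\|_1\le\rho m^2.
$$
For an accepted trial, $\|T^\top-\tilde T\|\le5/(4\rho)$. Therefore,
$$
y-c=w_1+\rho\tilde Tw_2\qquad\text{with}\qquad w_2=\frac{y-c}\rho,\quad\|w_2\|\le2\rho,\quad\|w_1\|\le\rho m^2+\tfrac52\rho .
$$
This proves $\mathcal K-c\subseteq6\rho m^2\mathcal E$. Because $\tilde c/2\in\mathcal K$, the second inclusion in (11) follows.

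Thus, (11) is a $96m^3\rho$-fit. After returning to the original coordinates and truncating, its quality is at most $200m^3\rho$. This proves the first statement of Lemma 1. The third follows from the construction and Lemmas 2 and 3.

**Acceptance probability.** Define $\xi^\star_{i\sigma}$, $c^\star$, and $T^\star$ as above, but with $v$ uniformly distributed on $[-1,1]^m$. These objects do not depend on the trial.

The projection $\Pi$ is the gradient of $\Psi(y)=\frac12(\|y\|^2-\operatorname{dist}(y,\mathcal K)^2)$. For $i\ne j$, integrating over $v_j$ gives
$$
T^\star_{ji}=\frac1{4\rho^2}\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\ \mathbb E\,\Psi\big(c^\star+\rho\,(v^{i\sigma})^{j\sigma'}\big).
$$
Hence $T^\star$ is symmetric.

Now let the trial be uniformly random and put
$$e=\sum_{i,\sigma}\|\xi_{i\sigma}(c^\star)-\xi^\star_{i\sigma}(c^\star)\|.$$
The indices $\alpha+j\alpha'$ are uniform and pairwise independent. All projected points lie within $\rho\sqrt m$ of $\Pi(c^\star)$, and replacing $v$ by the midpoint of its subcube moves them by at most $\rho\sqrt m/q$. Treating the samples and their negatives separately, we obtain
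$$\mathbb E\,e\le2m\,\rho\sqrt m\,(q^{-1/2}+q^{-1})\le4\rho m^{3/2}q^{-1/2}.$$
The contraction property gives $\|c-c^\star\|\le e/(2m\theta)$. Consequently,
$$
\|T-T^\star\|_F\le\frac{e+2m\|c-c^\star\|}{2\rho}\le\frac e{\theta\rho},\qquad\mathbb E\|T-T^\star\|_F\le\frac{16\rho^2m^{3/2}}{\sqrt q}\le\frac1{400\rho}.
$$
By Markov's inequality, $\|T-T^\star\|_F\le1/(4\rho)$ for at least $99\%$ of the trials. For these trials, $\tilde T$ is within $1/(2\rho)$ of a symmetric matrix in the Frobenius norm, and the test is passed. ∎

## B Proof of Theorem 1

### B.1 The smoothed problem

Let $\mathrm{opt}$ be the optimal value of (2). Assumption 2 gives $\mathrm{opt}\le\Omega^7$ and $b^h\le\Omega^3$. Extend a bounded minimizer of (2) by zeros. Its penalties vanish, and its regularization terms add up to at most $4\Omega^{-2}\le1/(4\Omega)$.

Thus, any trajectory within $1/(2\Omega)$ of the minimum of $\sum_kf_k$ satisfies
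$$
\sum_kf_k\le\mathrm{opt}+b^h\Omega^9+1/\Omega\le\Omega^{13}.
$$
The first inequality shows that its objective in (2) is at most $\mathrm{opt}+1/\Omega$. The first three terms of (3) have a nonnegative sum, because $\|a_k\|^2\le2\Omega^3$. A constraint violation above $1/\Omega$ would therefore force $\sum_kf_k\ge\Omega^{14}/2$, which is impossible. Hence the trajectory is an approximate solution of (2).

Next, we verify (4). For a stage, only the third property needs an argument. Passing from $p$ to $-p/2$ lowers the quadratic term by at least $\frac34\Omega^{-6}\|p\|^2$ and raises the remaining, Lipschitz, terms by at most $\Omega^{O(1)}\|p\|$. The net increase is at most $\Omega^{O(1)}$.

The first three properties pass to blocks by summation, at the price of a factor $b^h$ in $\Lambda$. Strong convexity in the end vectors survives partial minimization. Finally, freezing the interior variables at their optimal values gives a smooth majorant that touches $W$ at $p$ and has the curvature bound of the stages. Since $W$ is convex, its gradient has the same Lipschitz constant.

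We also note that nonnegativity and smoothness give $\|\nabla W(0)\|^2\le2\Lambda W(0)$, and therefore
$$
W(p)\le2\Lambda+\Lambda\|p\|^2.\tag{12}
$$

### B.2 Correctness of the routines

We use induction over the levels and assume that no failure is reported.

**Single stages.** VALUE evaluates (3). For SHAPE, let $t_i=[G_kp-g_k]_i$, and let $w_i$ be the largest power of two such that
$$\Omega^{16}\big(\pi(t_i+w_i)+\pi(t_i-w_i)-2\pi(t_i)\big)\le\eta.$$
Consider the quadratic form
$$
\Theta(d)=\frac2\eta\,d^\top(\Sigma_k+\Omega^{-6}I)d+\sum_i\frac{[G_kd]_i^2}{w_i^2}.
$$
The second difference of $f_k$ is a sum of at most $n+1$ nonnegative terms. If $\Theta(d)\le1$, each term is at most $\eta$, so (5) gives $d\in(n+1)\mathcal M_{f_k}(p,\eta)$. Conversely, $d\in\mathcal M_{f_k}(p,\eta)$ implies $\Theta(d)\le4n+1$. Lemma 2 provides an implicit fit of quality $2(n+1)\sqrt{4n+1}\le\kappa$.

**Combining the children.** Let $(0,E_j)$ be the $\kappa$-fit of the $j$-th child at $(z_{j-1},z_j)$ and scale $\eta$. Define
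$$
\mathcal G=\Big\{(d_0,\dots,d_b)\ \Big|\ b^2\sum_{j=1}^b\|E_j^{-1}(d_{j-1},d_j)\|^2\le1\Big\}.
$$
On $\mathcal G$, each child's second difference is at most $\eta/b$. On the shape of $\Phi$, each is at most $\eta$. Hence
$$
\mathcal G\subseteq\mathcal M_\Phi((p,z),\eta)\subseteq b^2\kappa\,\mathcal G.\tag{13}
$$
The section $d_0=d_b=0$ of $\mathcal G$ is described by a principal submatrix of its quadratic form. Its projection onto $(d_0,d_b)$ is described by a principal submatrix of the inverse. By Lemma 2, both ellipsoids have implicit factors. The section gives the $\kappa_0$-fit in Step 2a) of CENTER.

We use two more consequences of the definitions and of convexity:
$$
z+\mathcal M_F(z,\eta)\subseteq\mathcal S(2\eta)\quad\text{if }z\in\mathcal S(\eta),\tag{14}
$$
$$
\mathcal S(\lambda\eta)-\mathcal S(\lambda\eta)\subseteq\lambda\big(\mathcal S(\eta)-\mathcal S(\eta)\big)\quad\text{if }\lambda\ge1.\tag{15}
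$$
The first follows from $F(z-d)\ge W(p)$. The second follows by scaling about the minimizer of $F$.

**Initialization of CENTER.** Let $\eta\ge7b\Lambda(1+\|p\|^2)$. By (12), we have $0\in\mathcal S(\eta)$ and $b\Lambda+\Phi(5p/2,0)\le\eta$. For $z\in\mathcal S(\eta)$, convexity and (4) give
$$
F(-z/4)\le\tfrac12\Phi(-p/2,-z/2)+\tfrac12\Phi(5p/2,0)\le\tfrac12\big(F(z)+\eta\big)\le W(p)+\eta .
$$
Thus, $\pm z/4\in\mathcal S(\eta)$, and (5) yields $z\in8\mathcal M_F(0,\eta)$. Since $\gamma\ge16$, the origin is an $\eta$-center.

**One iteration of CENTER.** Write $\eta$ for the current scale, and let $z$ be an $\eta$-center. In the coordinates $y\mapsto z+Ey$, the minimizer $y^\circ$ of $F$ satisfies $\|y^\circ\|\le\gamma\kappa_0$. By (14), we have $F\le W(p)+2\eta$ on the unit ball. Hence $F\le W(p)+2r\eta$ on the ball of radius $r$ about $(1-r)y^\circ$. Lemma 3, applied to $F/\eta$ with $r=1/256$, delivers $z'\in\mathcal S(\eta/64)$.

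The level $t$ satisfies $\frac{15}{64}\eta\le t-W(p)\le\frac9{32}\eta$. With $z''=(31z'+z)/32$ and $\mathcal K=\{F\le t\}$, it follows that
$$
z''+\tfrac1{32}E\mathbb B\subseteq\mathcal S(\eta/8)\subseteq\mathcal K\subseteq\mathcal S(\eta/2)\subseteq z''+\gamma\kappa_0E\mathbb B,\qquad F(z'')\le t-\eta/10 .
$$
Thus, Lemma 1 applies with $\rho^2=\kappa_1$. It returns an $\omega\sqrt{\kappa_1}$-fit $(z^+,E^+)$ of $\mathcal K$.

Since $z^++E^+\mathbb B\subseteq\mathcal S(\eta/2)$, we have $E^+\mathbb B\subseteq\mathcal M_F(z^+,\eta)\subseteq2\mathcal M_F(z^+,\eta/2)$. Together with (15) and (6), this gives
$$
\mathcal S(\eta/2)-\mathcal S(\eta/2)\subseteq4(\mathcal K-\mathcal K)\subseteq8\omega\sqrt{\kappa_1}\,E^+\mathbb B\subseteq\gamma\,\mathcal M_F(z^+,\eta/2).
$$
Hence $z^+$ is an $\eta/2$-center with the same constant $\gamma$. This proves that CENTER and VALUE are correct.

**SHAPE.** Let $z$ be an $\eta$-center, and let $\mathcal P$ be the projection of $\mathcal M_\Phi((p,z),\eta)$ onto the end vectors. We claim that
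$$
\tfrac13\mathcal P\subseteq\mathcal M_W(p,\eta)\subseteq8\gamma\,\mathcal P.\tag{16}
$$
If $d\in\mathcal P$, then $W(p+d)+W(p-d)\le2F(z)+\eta\le2W(p)+3\eta$. The first inclusion follows from (5).

Conversely, let $d\in\mathcal M_W(p,\eta)$, and let $z_\pm$ minimize $\Phi(p\pm d,\cdot)$. Their midpoint $\bar z$ lies in $\mathcal S(\eta)$. By Definition 2 and (14), the point $\check z=z+(z-\bar z)/\gamma$ lies in $\mathcal S(2\eta)$. The two points
$$
\frac{(p\pm d,\,z_\pm)+\gamma\,(p,\check z)}{1+\gamma}
$$
are symmetric about $(p,z)$, and their end vectors are $p\pm d/(1+\gamma)$. By convexity, their values of $\Phi$ add up to at most $2W(p)+4\eta\le2F(z)+4\eta$. Therefore, $d\in4(1+\gamma)\mathcal P\subseteq8\gamma\mathcal P$, which proves (16).

By (13) and (16), one third of the projection of $\mathcal G$ gives a fit of $\mathcal M_W(p,\eta)$. After truncation, its quality is at most $48\gamma b^2\kappa\le\kappa_1$. We apply Lemma 1 with $t=\eta$ and
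$$\varphi(d)=W(p+d)+W(p-d)-2W(p),$$
which is evaluated by VALUE on the same block. Because the body is symmetric, moving the center of a fit to $0$ preserves both inclusions. The first application of REFINE gives a $\kappa_2$-fit. By (6), the second gives a $\kappa$-fit. The parent has thus regained the quality of its children, which closes the induction.

**Output.** Each call of CENTER in the output phase adds at most $\Omega^{-5}$ to the cost. There are fewer than $b^h\le\Omega^3$ such calls. By Appendix B.1, the output is an approximate solution.

### B.3 Word length, memory, and run-time

Say that a call with arguments $(p,\eta)$ has *size* at most $s$ if $\|p\|\le2^s$ and $4^{-s}\le\eta\le4^s$. In such a call, CENTER visits $O(s+L)$ scales. By (4) and (12), the corresponding sublevel sets lie in a ball of radius $\Omega^{O(1)}2^s$. At a scale $\eta'$, all evaluation points are within $\Omega^{O(1)}\sqrt{\eta'}$ of these sets or of $p$, and all requested accuracies are $\eta'\Omega^{-O(1)}$. Hence a call of size $s$ generates only calls of size $s+O(L)$.

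Order the routines by increasing level and, within a level, as CENTER, VALUE, SHAPE. There are $O(h)$ routines, and each calls only earlier ones. We can therefore assign size limits of order $O(hL)$ such that the calls of the output phase respect them, and calls within their limits generate only calls within their limits. Such calls are termed *admissible*.

Choose $\bar L$ as three times the largest limit plus a sufficiently large multiple of $L$. Then $\bar L=O(hL)$, and the grid condition of Lemma 1 holds. Gradients in a call of size $s$ are at most $\Omega^{O(1)}2^s$, so moving an evaluation point to the grid changes the value by much less than the requested accuracy. The arguments of SHAPE already lie on the grid.

All vectors have dimension $O(bn)$ and entries of $O(\bar L)$ bits. Within one level, implicit matrices, gradient methods, and the procedure of Lemma 2 are nested only to a constant depth. Each level therefore occupies $O(bn\bar L)$ bits, and the whole stack occupies $O(bh^2nL)$ bits.

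Since $h=O(L)$, and since the lists of trials have length $O(bn\bar L)$ by Appendix B.4, each routine performs $(bnL)^{O(1)}$ operations and calls. The total run-time is $(bnL)^{O(h)}$.

For (7), the case $b=N+2$ has $h=1$. Otherwise, $nL\le b^{1/\delta}$ and $b^{h-1}<N+2$, so that $(bnL)^{O(h)}\le(nL)^{O(1)}N^{O(1/\delta)}$.

### B.4 The seed

We use two facts from [9, Theorems 8.2 and 3.6].

- For every $M$, the Margulis graph on $\mathbb Z_M^2$ is $8$-regular, its neighbors are given by explicit affine maps, and its nontrivial normalized eigenvalues have modulus at most $5\sqrt2/8$.
- In a regular graph with nontrivial normalized eigenvalues of modulus at most $\lambda$, a random walk of length $k$ from a uniform vertex stays in a given set of density $\mu$ with probability at most $(\mu+\lambda)^k$.

Identify the trials with $\mathbb Z_M^2$, where $M=q^m$. Each of the $3h$ lists is an independent random walk, stored as its first vertex and three bits per step. For a fixed valid input of REFINE, Lemma 1 shows that a list of length $k$ is rejected entirely with probability at most $(0.01+5\sqrt2/8)^k\le0.9^k$.

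Reveal the lists in the order of their occurrence in the routines, and suppose that the earlier lists never cause a failure in an admissible call. The input of REFINE in CENTER is then determined by the block, the grid point $p$, the current scale, and the current center. The inputs in SHAPE are determined by the block, $p$, and $\eta$. In either case, there are at most $2^{O(bn\bar L)}$ possible valid inputs, and this collection does not depend on the next list.

A union bound with $k=O(bn\bar L)$ shows that the next list fails on some such input with probability at most $2^{-nL}/(3h)$. The total failure probability is at most $2^{-nL}$, and the seed occupies $O(hbn\bar L)=O(bh^2nL)$ bits. ∎

## C Proof of Theorem 2

Write $y_k=(x_k,u_k)$. Every trajectory that satisfies the constraints of (1) costs at most $(N+1)\Omega^2\le\Omega^4$.

**Small states.** Let $\|x\|\le\Omega^{-3}$. By Assumption 1c), the optimal trajectory without inequality constraints costs at most $x^\top Px\le\Omega\|x\|^2$. Its vectors $y_k$ and $x_N$ therefore have norm at most $\Omega^{-2}$ and satisfy (8). Thus, on this ball, $V$ and $J$ coincide with the same quadratic form. It follows that
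$$
\Omega^{-1}\|x\|^2\le V(x)\le\Omega^{10}\|x\|^2\qquad(x\in\mathcal D).\tag{17}
$$

**Effect of the tightening.** Let $x\in(1-\varepsilon)\mathcal X$ with $\|x\|>\Omega^{-3}$, so that $J(x)\ge\Omega^{-7}$. By scaling, there is a trajectory from $x$ that satisfies the constraints of (1) scaled by $1-\varepsilon$. Mix it, with weight $\Omega^{-13}$, into the optimal trajectory of (1). The mixture satisfies the constraints scaled by $1-\Omega^{-14}$, and hence (8). Its cost is at most $J(x)+\Omega^{-9}\le(1+\Omega^{-2})J(x)$. Together with the previous step, this proves (10) and $(1-\varepsilon)\mathcal X\subseteq\mathcal D$.

**One seed for all states.** With $z_k=y_k$, padded by unused variables, the problem in Step 3 has the form (2) with at most $6n$ variables and inequalities per stage. Whenever it is feasible, it satisfies Assumption 2 with word length $24L$. There are at most $(3\Omega^{23})^n$ possible vectors $\tilde x$, and Theorem 1 bounds the failure probability for each of them by $\Omega^{-144n}$. Hence, with probability at least $1-2^{-nL}$, the solver succeeds on all feasible instances. We assume this from now on.

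**One step without scaling.** Let $x\in\mathcal D$ and $\|x\|_\infty\ge\Omega^{-4}$. The optimal trajectory for $V(x)$ is feasible in Step 3. The computed trajectory $\hat y$ thus costs at most $V(x)+\tau$, violates each constraint by at most $\tau$, and satisfies $\|\hat x_0-x\|_\infty\le3\tau$. Since $\tau\le\nu$, its entries lie in $[-1,1]$.

For the analysis, define an exact trajectory of the plant by
$$
x_0=x,\qquad u_0=\hat u_0,\qquad u_k=\hat u_k+K(x_k-\hat x_k)\quad(1\le k<N).
$$
The errors $e_k=x_k-\hat x_k$ satisfy $\|e_0\|\le\Omega\tau$, $\|e_1\|\le2\Omega^2\tau$, and $\|e_{k+1}-A_Ke_k\|\le\Omega\tau$ for $k\ge1$. The matrix $A_K$ is nonexpansive in the norm induced by $P$, so
$$
\|e_k\|\le3\Omega^3\tau,\qquad\|y_k-\hat y_k\|\le\Omega^5\tau .
$$
The exact trajectory therefore violates (8) by at most $\Omega^7\tau=\nu$. Each of its cost terms differs from the computed one by at most $\Omega^7\tau$. Thus,
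$$
y_k\in(1-k\nu)\mathbb Y,\qquad x_N\in(1-N\nu)\mathbb X_N,\qquad\text{cost}\le V(x)+\Omega^{-14}.
$$
In particular, $(x,u_0)\in\mathbb Y$.

Shift this trajectory by one step and append the input $Kx_N$. The result satisfies (8), because $\beta(1-N\nu)\le1-(N+1)\nu$. The Lyapunov inequality in Assumption 1c) gives
$$V(x^+)\le V(x)+\Omega^{-14}-\ell(x,u_0).$$
Since $\ell(x,u_0)\ge\Omega^{-9}$, this proves (9).

**One step with scaling.** If $s<1$, then $\Omega^{-4}\le\|x/s\|_\infty<2\Omega^{-4}$. Hence $\|x/s\|\le\Omega^{-3}$ and $V(x)=s^2V(x/s)$, and the previous step applies to $x/s$. Multiplying a feasible trajectory by $s$ preserves feasibility, so $(x,u)\in\mathbb Y$ and $V(x^+)\le s^2V(x^+/s)$. Multiplying the decrease inequality for $x/s$ by $s^2$ proves (9). The case $x=0$ is immediate.

Finally, (9) and (17) give $V(x^+)\le(1-\Omega^{-12})V(x)$ on $\mathcal D$. Together with (17), this establishes exponential stability. ∎
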